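\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\bw}{{\bm\omega}}
\newcommand{\cO}{\mathcal O}

\title{From iid Sampling to Arbitrary Dependence\\ in Compact Discrete-Outcome Experiments:\\ A de Finetti Theorem by Vanishing Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

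\begin{document}
\maketitle

\begin{abstract}
Random assignment can protect particular statistics from dependence across units. We extend this protection to arbitrary inference procedures. Suppose that assignment is iid with a known law, there is no interference, the outcome takes finitely many values, and the permitted response functions form a compact class. Replace a vanishing fraction of the observations by simulated ones, drawn from a randomly chosen member of the model. Whatever the dependence among units, the resulting sample of full length is within vanishing total variation distance of a mixture of iid samples from the model. Every test of the model that is uniformly valid under iid sampling, exact or conservative, therefore becomes asymptotically valid under arbitrary dependence. Against iid violations of linear restrictions, its separation radius grows by a factor $1+o(1)$. Every uniformly valid iid confidence interval for an average effect, with level $1-\alpha$, converts into one that covers the sample average effect with probability at least $1-2\alpha-o(1)$. For closed classes and data-independent replacement, compactness is necessary. In finite models, replacement at rate at most $t_n\to0$ can succeed exactly when $\sqrt n\,t_n\to\infty$.
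\end{abstract}

\section{Introduction}

When a regressor is randomly assigned, inference designed for iid data can be right even though the units are dependent. \citet{CHLS} prove this for ordinary least squares (OLS) when the regressor is independent of the errors. \citet{HH} (hereafter HH) carry the result to the bootstrap. They also show that with heterogeneous effects $\tau_i$ the iid variance target omits $\Delta_{\tau,n}=n^{-1}\sum_{i\ne j}\Cov(\tau_i,\tau_j)$, and that the one-observation law cannot reveal this term. Both papers study the variance of one linear score. Many procedures applied to experiments have no such score, including tests of inequalities, likelihood ratio tests on a boundary, and intervals for partially identified effects. Their guarantees are usually proved under iid sampling. We ask a general question: \emph{can an iid guarantee be carried to arbitrarily dependent units without looking inside the procedure?}

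It cannot if the data are left as they are. In a large class of experiments it can, once a vanishing fraction of the data has been replaced. Call a unit's response function its \emph{type}. The analyst draws a random distribution over the permitted types, simulates observations from it, substitutes them for a fraction of the sample, and shuffles. We call this \emph{contamination}. It uses no ordering, grouping, or network.

The result is simplest with $k$ types. Let $X$ be the sample after contamination at rate $t$. For every joint law of the $n$ types,
\[
\boxed{\ \dtv\bigl(\text{law of }X,\ \text{a mixture of iid laws of the model}\bigr)\le\frac{64k^2}{(n-1)t^2}.\ }
\]
To see why, condition on the types. Random assignment makes the observations independent. The shuffled sample then differs from an iid sample in one respect: its type counts are frozen, whereas iid counts fluctuate on the scale $\sqrt n$. A \emph{randomly chosen} contaminating law adds larger fluctuations in the same directions and so conceals the difference. These fluctuations stay inside the model, so an iid-valid test already tolerates them.

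Our main result, Theorem~\ref{thm:main}, allows infinitely many types. If the outcome is discrete and the type space is compact, the rate and the error can both be taken to zero, uniformly over all forms of dependence. This covers binary choice with continuous randomized regressors and unrestricted random coefficients. Theorem~\ref{thm:limits} shows that data-independent contamination at a vanishing rate fails if the class is not totally bounded. It also shows that $n^{-1/2}$ is the critical rate in finite models.

For a hypothesis that restricts individual response functions, any iid-valid test keeps its asymptotic level when applied to $X$. Its power against an iid alternative is exactly an average of the original power against slightly diluted alternatives. Dilution costs nothing at first order for linear restrictions. For inequality restrictions in finite models, an adaptive version retains the local power of every test whose power is stable along the relevant face of the null.

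For average effects the reduction also identifies what survives. Applied to $X$ and corrected for the known contamination, an iid procedure behaves as if its target were
\[
\boxed{\ \bar\tau_n+n^{-1/2}\sigma_\tau Z,\ }
\]
where $\bar\tau_n$ and $\sigma_\tau^2$ are the mean and variance of the realized effects, and $Z$ is a standard normal variable independent of the data. Thus every iid-valid interval yields an interval for $\bar\tau_n$ with asymptotically at most twice the error probability. The variance identity of HH extends to the contaminated version of every estimator with a locally uniform normal limit under iid sampling.

\paragraph{Scope of the results.}
Assignment is iid with a known law, and there is no interference. Remark~\ref{rem:complete} treats fixed treatment counts. Continuous outcomes are covered if they contain suitable idiosyncratic noise or are first rounded. We claim no interval for a \emph{population} average effect under unknown dependence. The converted procedures are randomized, and the constants in our bounds are too large to guide tuning in moderate samples.

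\paragraph{Relation to de Finetti theorems and design-based inference.}
The finite de Finetti bound of \citet{DF} for a fixed alphabet vanishes when only $o(n)$ of the $n$ observations are kept. \citet{HNW} obtain the same range for observations passed through a noisy kernel. For the full shuffled sample they bound the $\chi^2$ divergence from the iid law, and \citet{LH} sharpen the bound and show that the divergence need not vanish. Such bounds transfer a significance level only after inflating it. We keep all but $o(n)$ observations and obtain a vanishing error. The resampled statistics of \citet{Song} and \citet{Leung} also need no dependence structure. They address population means under weak dependence, at the price of a slower rate.

\citet{LS} used completeness to pass from exactly similar iid tests to permutation tests, and \citet{BK} relate estimation with random and with fixed incidental parameters. \citet{DLM} use completeness to recover Neyman's finite-population variance from its superpopulation counterpart, and propose this as a template for other iid derivations. Completeness transfers equalities but does not transfer inequalities such as a size bound. \citet{AAIW20,AAIW23} compare sampling and design uncertainty for regression.

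Our tools have earlier sources. Expansions in a convolution algebra go back to \citet{LeCam}; see also \citet{Roos}. Adding artificial observations to obscure a shuffled sample resembles the privacy blanket of \citet{Balle} and the blurring operation of \citet{Lami}. The approximation lemma follows the proof of the minimax inequality of \citet{Fan}. To our knowledge, the full-length approximation by iid mixtures within a given model is new, as are its consequences for inference.

We first define the experiment and prove a finite-sample bound. We then give the general theorem and its limits, and turn to tests and to heterogeneous effects. Proofs are in the Appendix.

\section{Setup and inferential targets}\label{sec:setup}

Unit $i$ has a type $\omega_i\in\Omega$, which lists its potential outcomes and any controls. The assignments $D_i$ are iid and independent of $\bw=(\omega_1,\ldots,\omega_n)$. The observation $O_i$ records $D_i$, the realized outcome $Y_i$, and the controls. It lies in a standard Borel space $\cO$. We use only one consequence of random assignment: given $\bw$, the observations are independent, and $O_i$ has law $K_{\omega_i}$ for a known Markov kernel $K$. The joint law of $\bw$ is unrestricted. A bound that holds for every fixed $\bw$ therefore holds under every form of dependence.

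For a finite measure $\nu$ on $\Omega$, write $|\nu|=\nu(\Omega)$, $\nu f=\int f\,d\nu$, and $K_\nu=\int K_\omega\,d\nu(\omega)$. The \emph{iid model} consists of the laws $K_G^{\otimes n}$, where $G$ is any probability law on $\Omega$. Let $G_\bw=n^{-1}\sum_i\delta_{\omega_i}$. For a signed measure $A$, let $\|A\|$ be its total variation norm, so that $\dtv(P,Q)=\|P-Q\|/2$. Put
\[
\|A\|_Q^2=\int(dA/dQ)^2\,dQ,
\]
with value $\infty$ if $A\not\ll Q$.

We consider two targets. In testing, $\Omega$ is the set of types permitted by the null hypothesis. In estimation, the target is an average $Gf$ or its sample version $G_\bw f$.

\begin{assumption}[Finite envelope]\label{ass:env}
There is a measure $\mu$ on $\cO$ with $\kappa=\mu(\cO)<\infty$ and $K_\omega\le\mu$ for all $\omega$.
\end{assumption}

\begin{assumption}[Compact types]\label{ass:comp}
$(\Omega,d)$ is a compact metric space, and $\omega\mapsto K_\omega$ is continuous in total variation.
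\end{assumption}

If the outcome and controls together take $\kappa$ values, Assumption~\ref{ass:env} holds for every assignment law: let $\mu$ be that law times counting measure. Both assumptions hold in the following models.
\begin{enumerate}[label=(\alph*)]
\item \emph{Finitely many types.} With discrete data, monotone response, exclusion restrictions, and random utility each specify a finite set of types. \citet{KS} and \citet{FSST} study hypotheses of this form.
\item \emph{Binary choice.} Let $D_i$ have a density and $Y_i=\mathbf 1\{a_i+D_i'b_i\ge0\}$. The type $(a_i,b_i)$ lies in the unit sphere, or in any closed subset of it.
\item \emph{Idiosyncratic noise.} Let $Y_i=m_i(D_i)+u_i$, where the $u_i$ are iid standard normal and independent of everything else. The type $m_i$ lies in a uniformly bounded class that is compact in $L^1$ of the assignment law.
\end{enumerate}

\subsection{Contamination}

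A \emph{scheme with rate $t$} is a random finite measure $\nu$ on $\Omega$, independent of the types and the data, with $|\nu|\le t$. Given $\nu$, each observation is independently replaced, with probability $|\nu|/(1+|\nu|)$, by a fresh draw from $K_\nu/|\nu|$. The sample is then put in uniformly random order. The result is $X=(X_1,\ldots,X_n)$, and $R(\mathbf P)$ denotes its law when the data have law $\mathbf P$. For iid data, exactly,
\begin{equation}\label{eq:iid}
R(P^{\otimes n})=\E\left[\left(\frac{P+K_\nu}{1+|\nu|}\right)^{\otimes n}\right].
\end{equation}

Our basic scheme is built from a law $G_0$ on $\Omega$, types $\omega_1^*,\ldots,\omega_k^*$, and independent uniform variables $U_j,U_j'$ on $[0,1]$:
\begin{equation}\label{eq:scheme}
\nu=\frac t2\,G_0+\frac t{4k}\sum_{j=1}^k(U_j+U_j')\,\delta_{\omega_j^*}.
\end{equation}
Write $Q_0=K_{G_0}$ and $Q_j=K_{\omega_j^*}$. The random weights conceal the counts of the listed types. The background $Q_0$ conceals the difference between an actual type and a nearby listed one.

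\section{Benchmark: a finite-sample bound}

\begin{theorem}[Decoupling inequality]\label{thm:bound}
Let $n\ge2$ and $t\in(0,1]$, and use the scheme \eqref{eq:scheme}. For any probability laws $P_1,\ldots,P_n$ on $\cO$, put
\[
\bar P=\frac1n\sum_{i=1}^nP_i,
\qquad
\eta^2=\frac1n\sum_{i=1}^n\ \inf_{Q\in\conv\{Q_1,\ldots,Q_k\}}\|P_i-Q\|_{Q_0}^2 .
\]
Then
\[
\boxed{\ \dtv\bigl\{R(P_1\otimes\cdots\otimes P_n),\,R(\bar P^{\otimes n})\bigr\}\le\frac{64k^2}{(n-1)t^2}+\frac{4\eta^2}t.\ }
\]
\end{theorem}

If $P_i=K_{\omega_i}$, then \eqref{eq:iid} shows that the second law is a mixture of members of the iid model. With $k$ types in all, list every type, so that $\eta=0$. This gives the first display of the Introduction. The error vanishes whenever $\sqrt n\,t/k\to\infty$.

\begin{remark}[A continuum of types]\label{rem:binary}
Consider the hypothesis $Y_i=\mathbf 1\{D_i'\beta_0+e_i\ge0\}$, with type $e_i\in[-\infty,\infty]$ and a continuously distributed index $D_i'\beta_0$. Let $G_0$ put mass $1/2$ on each of $\pm\infty$. For two response functions, the squared $\|\cdot\|_{Q_0}$ distance between their laws is four times the probability that they disagree. Thresholds at the $(j-1/2)/k$ quantiles of the index therefore give $\eta^2\le2/k$. With $k=\lceil n^{1/4}\rceil$, the error vanishes whenever $n^{1/4}t\to\infty$.

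The theorem does not require the $P_i$ to satisfy the hypothesis. Suppose the regressors and the index density are bounded and the true coefficient is $\beta_0+O(n^{-1/2})$. Then $\eta^2\le2/k+O(n^{-1/2})$, so dependent local alternatives are reduced to iid ones as well.
\end{remark}

\section{When dependence can be removed: a de Finetti theorem at full length}\label{sec:main}

Two difficulties arise in a general model. The background must belong to the model, and no member of the model need give all types a bounded likelihood ratio. Also, closeness in total variation does not imply closeness in $\|\cdot\|_{Q_0}$. A fixed-point argument resolves both.

\begin{lemma}[A background within the model]\label{lem:net}
Suppose Assumptions~\ref{ass:env} and \ref{ass:comp} hold. For every $\eta>0$ there are a law $G_0$ and distinct types $\omega_1^*,\ldots,\omega_k^*$ such that each $\omega\in\Omega$ satisfies, for some $j\ge1$,
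\[
d(\omega,\omega_j^*)\le\eta,\qquad\|K_\omega-Q_j\|_{Q_0}\le\eta,\qquad\|K_\omega\|_{Q_0}^2\le6\kappa .
\]
\end{lemma}

Apply the lemma with $\eta_n\in(0,1]$ tending to zero so slowly that, for large $n$,
\begin{equation}\label{eq:tuning}
\eta_n\ge n^{-1/8}\quad\text{and}\quad k_n\le n^{1/8},
\qquad\text{and put}\quad t_n=\eta_n^{1/2}.
\end{equation}
We call the resulting schemes \eqref{eq:scheme} the \emph{standard schemes}. They depend only on $K$ and $n$.

\begin{theorem}[De Finetti theorem by contamination]\label{thm:main}
Suppose Assumptions~\ref{ass:env} and \ref{ass:comp} hold. The standard schemes have rates $t_n\to0$ and satisfy
\[
\varepsilon_n:=\sup_{\bw\in\Omega^n}\dtv\bigl\{R(K_{\omega_1}\otimes\cdots\otimes K_{\omega_n}),\,R(K_{G_\bw}^{\otimes n})\bigr\}\to0 .
\]
Consequently, under every joint law of the types,
\[
\boxed{\ \dtv\left\{\text{law of }X,\ \int K_G^{\otimes n}\,d\Pi(G)\right\}\le\varepsilon_n,\ }
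\]
where $\Pi$ is the law of $(G_\bw+\nu)/(1+|\nu|)$.
\end{theorem}

The next result concerns all schemes, including $\nu=0$. Say that a sequence of schemes \emph{fails} if there are $\alpha\in(0,1)$, tests $T_n$, and type vectors $\bw_n$ with
\[
\limsup_n\ \sup_P\int T_n\,dP^{\otimes n}\le\alpha<\liminf_n\ \E[T_n(X)\mid\bw_n],
\]
where $P$ ranges over all laws on $\cO$. Failure rules out the conclusion of Theorem~\ref{thm:main}.

\begin{theorem}[Limits of contamination]\label{thm:limits}
Every sequence of schemes with rates $t_n\to0$ fails in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass:env} holds and $\{K_\omega\}$ is not totally bounded in total variation;
\item the model contains two distinct laws and $t_n=O(n^{-1/2})$;
\item the model at sample size $n$ has $k_n\ge2$ types, their laws are mutually singular, and $t_n=o(k_n/\sqrt n)$.
\end{enumerate}
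\end{theorem}

Together, Theorems~\ref{thm:bound}, \ref{thm:main}, and \ref{thm:limits} give three sharp boundaries for data-independent contamination at a vanishing rate. For a family $\{K_\omega\}$ that is closed in total variation and has a finite envelope, the reduction is possible if and only if the family is compact; here a type is identified with its law. For a fixed finite model with at least two laws, it is possible at rates $t_n$ if and only if $\sqrt n\,t_n\to\infty$. For $k_n$ observable types, it is possible if and only if $k_n=o(\sqrt n)$.

\section{Implications for tests}\label{sec:tests}

Let $T_n:\cO^n\to[0,1]$ be any test, and write $\pi_n(P)=\int T_n\,dP^{\otimes n}$ for its iid rejection probability. The contaminated test is $T_n(X)$.

\begin{corollary}[Every iid-valid test transfers]\label{cor:tests}
Suppose Assumptions~\ref{ass:env} and \ref{ass:comp} hold, and use the standard schemes.
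\begin{enumerate}[label=(\roman*)]
\item For every $\bw\in\Omega^n$,
\[
\E[T_n(X)\mid\bw]\le\sup\{\pi_n(K_G):\dtv(G,G_\bw)\le t_n\}+\varepsilon_n .
\]
In particular, a test with iid level $\alpha$ has level $\alpha+\varepsilon_n$ under arbitrary dependence after contamination.
\item Let $\mathcal A$ be a linear map from signed measures on $\cO$ to a normed space, with $\mathcal AK_G=0$ for all $G$. If the data are iid with law $P$ and $\|\mathcal AP\|\ge(1+t_n)\rho$, then
\[
\E[T_n(X)]\ge\inf\{\pi_n(Q):\|\mathcal AQ\|\ge\rho\}.
\]
\end{enumerate}
\end{corollary}

The error $\varepsilon_n$ is the same for all tests. Part (i) needs iid validity only near the realized type distribution, so it also applies to tests whose guarantees exclude degenerate laws. Part (ii) preserves the separation rate and its leading constant. In Remark~\ref{rem:binary}, for example, $\mathcal A$ may collect the moments of $Y\{g(D)-\E[g(D)\mid D'\beta_0]\}$ over a uniformly bounded class of functions $g$. Confidence sets for $\beta$ follow by inversion.

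\subsection{Inequality restrictions}

At the boundary of an inequality hypothesis, dilution can move a local alternative into the null. In finite models this can be avoided by contaminating mainly with types that are compatible with the data.

Let $\Omega=\{1,\ldots,k\}$ and let $\cO$ be finite. Set aside $\lceil\sqrt n\rceil$ randomly chosen units as a pilot, and let $\widehat P$ be the empirical law of their observations. Define
\[
\mathcal C=\{G:\|K_G-\widehat P\|\le n^{-1/8}\}.
\]
If $\mathcal C$ is empty, reject. Otherwise put
\[
u_j=\max_{G\in\mathcal C}G\{j\},
\qquad
\nu=\frac{\log n}{\sqrt n}\sum_{j=1}^k\sqrt{u_j}\,(U_j+U_j')\,\delta_j .
\]
Contaminate the remaining $n'$ observations with $\nu$ and apply $T_{n'}$. Call this the \emph{adaptive test}.

\begin{theorem}[No loss of local power on the boundary]\label{thm:face}
Let $\Omega$ and $\cO$ be fixed and finite.
\begin{enumerate}[label=(\roman*)]
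\item Uniformly in $\bw\in\Omega^n$, the adaptive test rejects with probability at most
\[
\sup\{\pi_{n'}(K_G):\dtv(G,G_\bw)\le n^{-1/3}\}+o(1).
\]
\item Let $P$ lie in the polytope $\conv\{K_1,\ldots,K_k\}$, and let $\mathcal F$ be the smallest face containing $P$. Suppose that $\pi_n(P_n+h_n/\sqrt n)\to\pi$ for all sequences of laws of this form with
\[
P_n\in\mathcal F,\qquad\|P_n-P\|=O(n^{-1/2}\log n),\qquad h_n\to h .
\]
Then the adaptive test has limiting power $\pi$ under iid sampling from $P+h/\sqrt n$.
\end{enumerate}
\end{theorem}

The condition in (ii) concerns only movements that leave the set of binding inequalities unchanged. The test may be conservative, and its behavior may change discontinuously from one face to another.

\section{Heterogeneous effects}\label{sec:effects}

Let $f$ be a continuous real function on $\Omega$, such as the unit's treatment effect. The average $Gf$ need not be identified: with binary outcomes, $f$ may indicate that the unit is harmed. Contamination changes $Gf$ to $(Gf+\nu f)/(1+|\nu|)$. The analyst knows $\nu$ and can undo this change with the map
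\[
\Psi_\nu(x)=(1+|\nu|)x-\nu f .
\]
Theorem~\ref{thm:main} does not cover a procedure that uses $\nu$ in this way. We need the joint behavior of $X$ and $\nu$. Let $\sigma_\bw^2$ be the variance of $f$ under $G_\bw$.

\begin{theorem}[The target of an iid procedure]\label{thm:coupling}
Suppose Assumptions~\ref{ass:env} and \ref{ass:comp} hold, and use the standard schemes. There is a sequence $c_n\to0$ with the following property. For every $\bw\in\Omega^n$ one can construct, together with $(\nu,X)$,
\begin{enumerate}[label=(\alph*)]
\item a standard normal variable $Z$ that is independent of $(\nu,X)$, and
\item a random law $\widetilde G$ on $\Omega$ and a sample $\widetilde X$ whose law given $\widetilde G$ is $K_{\widetilde G}^{\otimes n}$,
\end{enumerate}
such that, with probability at least $1-c_n$, we have $X=\widetilde X$, $\dtv(\widetilde G,G_\bw)\le2t_n$, and
\[
\boxed{\ \left|\Psi_\nu(\widetilde Gf)-G_\bw f-\frac{\sigma_\bw Z}{\sqrt n}\right|\le\frac{c_n}{\sqrt n}.\ }
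\]
\end{theorem}

\begin{corollary}[Every iid-valid interval transfers]\label{cor:intervals}
Under the conditions of Theorem~\ref{thm:coupling}, let $I_n$ be any confidence interval, possibly randomized. Let $\alpha_n(\bw)$ be the supremum of its probability of missing $Gf$ under $K_G^{\otimes n}$, over all $G$ with $\dtv(G,G_\bw)\le2t_n$. Let $J_n$ be $\Psi_\nu\{I_n(X)\}$, widened by $c_n/\sqrt n$ at each end. Then
\[
\Pr(G_\bw f\notin J_n\mid\bw)\le2\alpha_n(\bw)+2c_n
\qquad\text{for every }\bw\in\Omega^n .
\]
For this conversion, the factor $2$ multiplying $\alpha_n(\bw)$ cannot be reduced.
\end{corollary}

\begin{corollary}[The covariance filter for general estimators]\label{cor:filter}
Under the conditions of Theorem~\ref{thm:coupling}, fix $G$ and let $\sigma^2$ be the variance of $f$ under $G$. Let $\widehat\theta_n$ be any estimator such that $\sqrt n(\widehat\theta_n-G_nf)\dto L$ under $K_{G_n}^{\otimes n}$ whenever $G_n\to G$ weakly. Put $\widetilde\theta_n=\Psi_\nu\{\widehat\theta_n(X)\}$. Then there is a law $L_0$ with
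\[
L=L_0*N(0,\sigma^2).
\]
Suppose the types have any joint laws under which $G_\bw\to G$ weakly in probability. Then the conditional law of $\sqrt n(\widetilde\theta_n-G_\bw f)$ given $\bw$ converges weakly to $L_0$ in probability. If also
\[
B_n:=\sqrt n(G_\bw f-Gf)\dto B,
\]
then $\sqrt n(\widetilde\theta_n-Gf)$ converges in distribution to the convolution of $L_0$ with the law of $B$.
\end{corollary}

If $L=N(0,V^\#)$, then $L_0=N(0,V^\#-\sigma^2)$. A normal interval based on $V^\#>0$ is then asymptotically valid for the sample average, without the factor $2$. For the population average, dependence enters only through the scalar $B_n$. If $B\sim N(0,\sigma^2+\Delta)$, the limiting variance $V$ satisfies
\[
\boxed{V^\#-V=-\Delta.}
\]
When $f$ is the treatment effect and each type has law $G$, we have $\Var(B_n)=\sigma^2+\Delta_{\tau,n}$. The last display is therefore the limiting form of the identity of HH, obtained without a linear expansion of the estimator.

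\begin{remark}[Continuous outcomes]
Let treatment be binary and let the potential outcomes lie in $[0,1]$. Round each observed outcome at random to one of the two adjacent points of a finite grid, preserving its mean. Group any controls into finitely many cells. Both assumptions then hold, with type $(Y(0),Y(1),\text{cell})$, and the average effect is unchanged. Rounding adds to each outcome a variance of at most one quarter of the squared mesh.

Under a constant-effect hypothesis $Y_i=D_i\beta_0+e_i$, one may instead map $Y_i-D_i\beta_0$ and the controls to a finite grid and add back $D_i\beta_0$. The new data satisfy the same hypothesis and have finitely many types. In both cases the iid guarantee must cover the rounded data, and statements about power refer to those data.
\end{remark}

\begin{remark}[Fixed treatment counts]\label{rem:complete}
Consider complete randomization into finitely many arms of sizes $np_a+O(1)$, with each $p_a>0$. Draw $n-\lceil n^{2/3}\rceil$ iid labels with probabilities $p_a$. For each label, select an unused unit at random from that arm. With probability tending to one, no arm is exhausted. Given such labels, the selected units form a uniformly random ordered subset, so they constitute an experiment with iid assignment up to a vanishing error. Their average of $f$ differs from $G_\bw f$ by $O_p(n^{-2/3})$. The size and coverage guarantees therefore extend to this design, with larger vanishing error terms and neighborhoods.
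\end{remark}

\section{Conclusion}

In a compact model with a finite envelope, random assignment allows an arbitrarily dependent sample to be turned into an approximate mixture of iid samples by replacing a vanishing fraction of it. The reduction acts on the data, so one theorem serves every test and interval. Hypotheses about individual response functions keep their asymptotic level. Intervals for average effects become intervals for the sample average, with at most twice the asymptotic error probability. For estimators with locally uniform iid limits, dependence remains only in the gap between the sample and population averages, whose variance carries the covariance term found by HH.

Two questions remain open. We do not know the smallest contamination rate for infinite type spaces. We also do not know whether a data-dependent scheme can dispense with compactness.

\appendix
\section{Proofs for the decoupling results}\label{app:decoupling}

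Let $\mathbb A$ be the space of finite signed measures on the finite unordered samples from $\cO$. The product of two elements is the image of their product measure under pooling of the two samples. With the total variation norm, $\mathbb A$ is a commutative Banach algebra. Its unit $1$ is the law of the empty sample, and probability laws have norm one.

A signed measure on $\cO$ is identified with the corresponding element on one-point samples. Thus $\prod_iP_i$ is the law of an unordered sample of independent draws from the $P_i$. The Poisson process with finite intensity $\Lambda$ has law
\[
\Poi(\Lambda)=\exp\{\Lambda-\Lambda(\cO)\},
\qquad\text{and}\qquad
\Poi(\Lambda)\Poi(\Lambda')=\Poi(\Lambda+\Lambda').
\]

\begin{lemma}[Concealing one unit at a time]\label{lem:hide}
For any probability law $S\in\mathbb A$ and any laws $P_1,\ldots,P_n$ on $\cO$,
\[
\Bigl\|S^2\Bigl(\prod_{i=1}^nP_i-\bar P^n\Bigr)\Bigr\|\le\sum_{i=1}^n\|S(P_i-1)\|^2 .
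\]
\end{lemma}

\paragraph{Proof.}
For a law $P$ on $\cO$, Taylor's formula gives
\[
\Poi(P)-P=(P-1)^2\int_0^1(1-u)\Poi(uP)\,du .
\]
Hence $\|S^2\{\Poi(P)-P\}\|\le\frac12\|S(P-1)\|^2$. Replace the factors $P_i$ by $\Poi(P_i)$ one at a time. All other factors have norm one, so
\[
\Bigl\|S^2\Bigl\{\prod_iP_i-\Poi(n\bar P)\Bigr\}\Bigr\|\le\frac12\sum_i\|S(P_i-1)\|^2 .
\]
In the same way, $\|S^2\{\bar P^n-\Poi(n\bar P)\}\|\le\frac n2\|S(\bar P-1)\|^2$. By convexity this is also at most $\frac12\sum_i\|S(P_i-1)\|^2$. Add the two bounds. \qed

\begin{lemma}[Two smoothing bounds]\label{lem:smooth}
Let $Q$ be a law and $A$ a finite signed measure on $\cO$. Let $b,s>0$, and let $U$ be uniform on $[0,1]$. Then
\[
\text{(a)}\quad\|\Poi(bQ)\{A-A(\cO)\}\|\le\frac{\|A\|_Q}{\sqrt b},
\qquad\qquad
\text{(b)}\quad\|\E[\Poi(sUQ)](Q-1)\|\le\frac2s .
\]
\end{lemma}

\paragraph{Proof.}
For (a), we may assume that $g=dA/dQ$ exists and is square integrable. On samples of size $m\ge1$, the element $\Poi(bQ)$ equals $e^{-b}b^mQ^m/m!$, and $\Poi(bQ)A$ equals $e^{-b}b^{m-1}Q^{m-1}A/(m-1)!$. The density of $Q^{m-1}A$ with respect to $Q^m$ is $m^{-1}\sum_lg(x_l)$. Hence $\Poi(bQ)A$ has density $b^{-1}\sum_lg(x_l)$ with respect to $\Poi(bQ)$. Under $\Poi(bQ)$ this density has mean $A(\cO)$ and variance $\|A\|_Q^2/b$. Cauchy--Schwarz gives (a).

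For (b), note that $\int_0^1e^{su(Q-1)}(Q-1)\,du=\{\Poi(sQ)-1\}/s$. \qed

\begin{lemma}[Replacement as pooling]\label{lem:pool}
Let $\Gamma$ have the gamma law with shape $n+1$ and scale one, independently of the data and $\nu$. Pool the $n$ observations with a Poisson process of intensity $\Gamma K_\nu$. Draw $n$ points from the pool in random order, without replacement. Given $\nu$ and the data, the result has the same law as $X$.
\end{lemma}

\paragraph{Proof.}
Fix $\nu$ and the data. On $[0,\infty)$ run a Poisson process of real arrivals with rate one. Independently, run a Poisson process of synthetic arrivals with rate $|\nu|$ and iid marks of law $K_\nu/|\nu|$. Mark the first $n$ real arrivals with the observations in uniformly random order. Let $\Gamma$ be the time of real arrival $n+1$.

Each of the first $n$ arrivals of the merged process is independently synthetic with probability $|\nu|/(1+|\nu|)$. The real ones among them carry a uniformly chosen ordered subset of the data. The first $n$ marks therefore have the law of $X$.

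These $n$ arrivals all precede $\Gamma$. Given $\Gamma$, the marks before $\Gamma$ consist of the data and a Poisson process of intensity $\Gamma K_\nu$. Their times are iid uniform on $[0,\Gamma]$, independently of the marks. The first $n$ marks are thus also a random ordered selection from this pool. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

For later use, allow unequal scales:
\[
\nu=2s_0G_0+\sum_{j=1}^ks_j(U_j+U_j')\delta_{\omega_j^*}.
\]
Given $\Gamma=\gamma$, the synthetic part of the pool in Lemma~\ref{lem:pool} is independent of the data. Its law is $S_\gamma^2$, where
\[
S_\gamma=\Poi(\gamma s_0Q_0)\prod_{j=1}^k\E[\Poi(\gamma s_jU_jQ_j)].
\]
Selecting $n$ points cannot increase total variation distance. Lemma~\ref{lem:hide} therefore gives
\begin{equation}\label{eq:general}
\dtv\bigl\{R(P_1\otimes\cdots\otimes P_n),R(\bar P^{\otimes n})\bigr\}\le\frac12\sum_{i=1}^n\E\|S_\Gamma(P_i-1)\|^2 .
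\end{equation}

Let $Q=\sum_{j\ge1}a_jQ_j$ be a convex combination. Then $P-1=\sum_ja_j(Q_j-1)+(P-Q)$, and $P-Q$ has total mass zero. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:oneunit}
\|S_\gamma(P-1)\|\le\sum_{j=1}^k\frac{2a_j}{\gamma s_j}+\frac{\|P-Q\|_{Q_0}}{\sqrt{\gamma s_0}},
\end{equation}
where terms with zero numerator are omitted. In \eqref{eq:scheme} we have $s_0=t/4$ and $s_j=t/(4k)$, so
\[
\frac12\|S_\gamma(P-1)\|^2\le\frac{64k^2}{\gamma^2t^2}+\frac{4\|P-Q\|_{Q_0}^2}{\gamma t}.
\]
Take the infimum over $Q$ and substitute in \eqref{eq:general}. The result follows from $\E\Gamma^{-1}=1/n$ and $\E\Gamma^{-2}=1/\{n(n-1)\}$. \qed

\subsection{Proof of Lemma~\ref{lem:net}}

Write $p_G=dK_G/d\mu$ and $p_\omega=dK_\omega/d\mu$, so that $0\le p_\omega\le1$. Let $H$ be a law that charges every point of a countable dense subset of $\Omega$. Continuity in total variation gives $K_\omega\ll K_H$ for every $\omega$. We may therefore restrict $\mu$ to $\{p_H>0\}$.

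For $g\ge0$ and $c>0$,
\[
\int\min(1,g/p_H)\,d\mu\le\mu\{p_H<c\}+c^{-1}\int g\,d\mu .
\]
Hence there is $\zeta>0$ such that the left side is at most $\eta^2/6$ whenever $\int g\,d\mu\le\zeta$. By uniform continuity, choose $r\in(0,\eta]$ such that $d(\omega,\omega')\le r$ implies $\|K_\omega-K_{\omega'}\|\le\zeta$. Let $\omega_1^*,\ldots,\omega_k^*$ be an $r$-net of $\Omega$. The set
\[
\mathcal Z=\{(\omega,\omega_j^*):\omega\in\Omega,\ j\le k,\ d(\omega,\omega_j^*)\le r\}
\]
is compact. For a law $\lambda$ on $\mathcal Z$ with marginals $\lambda_1,\lambda_2$, put $G_\lambda=(H+\lambda_1+\lambda_2)/3$. For $z=(\omega,\omega^*)\in\mathcal Z$, define
\[
\phi(\lambda,z)=\int\left\{\frac{(p_\omega-p_{\omega^*})^2}{\eta^2}+\frac{p_\omega^2}{6\kappa}\right\}\frac{d\mu}{p_{G_\lambda}} .
\]
It suffices to find $\lambda$ with $\phi(\lambda,z)\le1$ for every $z$, and then to take $G_0=G_\lambda$.

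Let $\lambda$ have finite support, and put $g=\int|p_\omega-p_{\omega^*}|\,d\lambda$. Then $\int g\,d\mu\le\zeta$ and $g\le p_{\lambda_1}+p_{\lambda_2}$. It follows that $g/p_{G_\lambda}\le3\min(1,g/p_H)$. Since $(p_\omega-p_{\omega^*})^2\le|p_\omega-p_{\omega^*}|$ and $p_\omega^2\le p_\omega$,
\begin{equation}\label{eq:diagonal}
\int\phi(\lambda,z)\,d\lambda(z)\le\frac3{\eta^2}\int\min(1,g/p_H)\,d\mu+\frac1{6\kappa}\int\frac{p_{\lambda_1}}{p_{G_\lambda}}\,d\mu\le\frac12+\frac12 .
\end{equation}

Put $F(z)=\{\lambda:\phi(\lambda,z)\le1\}$. The map $\omega\mapsto p_\omega$ is continuous from a compact space into $L^1(\mu)$. Weak convergence of $\lambda$ therefore implies $L^1(\mu)$ convergence of $p_{G_\lambda}$. Fatou's lemma, along an almost everywhere convergent subsequence, shows that $F(z)$ is weakly closed.

We use the lemma of \citet{KKM}: closed sets indexed by the vertices of a simplex have a common point if every face is covered by the sets indexed by its own vertices. By \eqref{eq:diagonal}, each finitely supported $\lambda$ lies in $F(z)$ for some $z$ in its support. Apply the lemma to the simplex of laws on $\{z_1,\ldots,z_m\}$. It shows that $F(z_1)\cap\cdots\cap F(z_m)$ is nonempty. The laws on $\mathcal Z$ form a weakly compact set, so all the sets $F(z)$ have a common point. \qed

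\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:bound}, Lemma~\ref{lem:net}, and \eqref{eq:tuning} give, for large $n$,
\[
\varepsilon_n\le\frac{64n^{3/8}}{n-1}+4\eta_n^{3/2}\to0 .
\]
For the second assertion, apply \eqref{eq:iid} with $P=K_{G_\bw}$ and average over $\bw$. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

In each case we find functions $g_n:\cO\to[-1,1]$ and pairs of types with three properties:
\begin{enumerate}[label=(\arabic*)]
\item the means of $g_n$ under the two types are $m_n\pm a_n$, with $\sqrt n\,m_n\to0$ and $a_n\to a>0$;
\item the average of the two second moments tends to a limit $v^2$, necessarily at least $a^2$;
\item $\Pr(\sqrt n\,|K_\nu g_n|>A)\to0$ for some finite $A$.
\end{enumerate}

\paragraph{The three properties imply failure.}
Let $W_n=n^{-1/2}\sum_ig_n(X_i)$, and define
\[
T_n=\mathbf 1\Bigl\{|W_n|\le M,\ \ n^{-1}\sum_ig_n(X_i)^2\ge v^2-a^2/2\Bigr\}.
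\]
Consider iid laws $P_n$, along a subsequence on which the rejection probability stays away from zero. By Chebyshev's inequality, $P_ng_n\to0$ and $\liminf P_ng_n^2\ge v^2-a^2/2>0$. The central limit theorem for bounded arrays applies. Among normal laws with a given variance, the centered one gives $[-M,M]$ the largest probability. The asymptotic iid size is therefore at most
\[
\alpha=\Pr\{|N(0,v^2-a^2/2)|\le M\}<1 .
\]

Now let $\bw_n$ contain the two types $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ times. Given $\nu$, the contaminated observations before shuffling are independent, with laws $(K_{\omega_i}+K_\nu)/(1+|\nu|)$. Since $t_n\to0$, the sample second moment tends to $v^2$ in probability, and the conditional variance of $W_n$ tends to $v^2-a^2$. With probability tending to one, the conditional mean of $W_n$ is at most $A+1$ in absolute value. For $M>A+1$ we obtain
\[
\liminf_n\E[T_n(X)\mid\bw_n]\ge\Pr\{|N(0,v^2-a^2)|\le M-A-1\}.
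\]
Since $v^2-a^2<v^2-a^2/2$, the right side exceeds $\alpha$ when $M$ is large.

\paragraph{Case (i).}
The densities $p_\omega=dK_\omega/d\mu$ take values in $[0,1]$. They are not totally bounded in $L^1(\mu)$, and hence not in $L^2(\mu)$. Choose a sequence $p_l$ of them that is separated in $L^2(\mu)$. Pass to a subsequence that converges weakly and whose norms converge. Then $\gamma_l=p_{2l}-p_{2l+1}$ tends weakly to zero. Its means under the two corresponding types are
\[
\tfrac12\bigl(\|p_{2l}\|_2^2-\|p_{2l+1}\|_2^2\bigr)\pm\tfrac12\|\gamma_l\|_2^2 .
\]
The first term tends to zero, and the second is bounded away from zero. Pass to a subsequence of $l$ along which the second term and the average second moment converge.

For fixed $n$, the measure $K_\nu$ has a bounded density with respect to $\mu$. Thus $K_\nu\gamma_l\to0$ as $l\to\infty$, for every realization of $\nu$. By bounded convergence we may choose $l(n)\ge n$ so that $\E|K_\nu\gamma_{l(n)}|$ and the absolute value of the first term are both at most $1/n$. Take $g_n=\gamma_{l(n)}$.

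\paragraph{Case (ii).}
Choose a set to which two types give different probabilities. Let $g_n$ be its indicator minus the average of those probabilities. Then $m_n=0$ and $|K_\nu g_n|\le t_n=O(n^{-1/2})$.

\paragraph{Case (iii).}
Some two types $j,j'$ satisfy $\E\nu\{j,j'\}\le2t_n/k_n=o(n^{-1/2})$. Choose disjoint sets carrying the $k_n$ laws. Let $g_n$ equal $1$ on the set for $j$, $-1$ on the set for $j'$, and $0$ elsewhere. Then $m_n=0$, $a=v=1$, and property (3) follows from Markov's inequality. \qed

\section{Proofs for the results on tests}

\subsection{Proof of Corollary~\ref{cor:tests}}

The law $(G_\bw+\nu)/(1+|\nu|)$ is within $t_n$ of $G_\bw$ in total variation distance. Theorem~\ref{thm:main} therefore gives (i). For (ii), use \eqref{eq:iid} and
\[
\left\|\mathcal A\,\frac{P+K_\nu}{1+|\nu|}\right\|=\frac{\|\mathcal AP\|}{1+|\nu|}\ge\rho .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:face}}

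\paragraph{Part (i).}
Let $G'$ be the empirical law of the types outside the pilot. Then $\dtv(G',G_\bw)=O(n^{-1/2})$. Each coordinate of $\widehat P$ is unbiased for the corresponding coordinate of $K_{G_\bw}$ and has variance at most $n^{-1/2}$. Hence $G'\in\mathcal C$ with probability tending to one, uniformly in $\bw$.

Condition on the pilot units and their observations, and suppose $G'\in\mathcal C$. The remaining observations are independent with their original laws, and $G'\{j\}\le u_j$. Apply \eqref{eq:general} and \eqref{eq:oneunit} with $s_0=0$ and $s_j=(\log n)\sqrt{u_j/n}$. The contaminated sample is within distance
\[
\frac2{n'-1}\sum_{j:\,G'\{j\}>0}\frac{G'\{j\}}{s_j^2}\le\frac{2kn}{(n'-1)\log^2n}\to0
\]
of $R(K_{G'}^{\otimes n'})$. By \eqref{eq:iid}, the latter is a mixture of laws $K_G^{\otimes n'}$ with $\dtv(G,G_\bw)=O(n^{-1/2}\log n)$. This proves (i).

\paragraph{Part (ii).}
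With probability tending to one, $\|\widehat P-P\|\le n^{-1/8}$. On this event $\mathcal C$ is nonempty, and $\|K_G-P\|\le2n^{-1/8}$ for all $G\in\mathcal C$.

There is an affine function $\ell$ that is nonnegative on the polytope and vanishes there exactly on $\mathcal F$. For $G\in\mathcal C$,
\[
G\{j\}\,\ell(K_j)\le\ell(K_G)=\ell(K_G)-\ell(P)=O(n^{-1/8}).
\]
Thus $u_j=O(n^{-1/8})$ whenever $K_j\notin\mathcal F$. Let $\nu_1$ be the restriction of $\nu$ to the types with $K_j\in\mathcal F$. Then
\[
|\nu_1|=O(n^{-1/2}\log n),\qquad|\nu-\nu_1|=O(n^{-9/16}\log n)=o(n^{-1/2}).
\]
Given the pilot and $\nu$, the contaminated sample is iid with law
\[
\frac{P+h/\sqrt n+K_\nu}{1+|\nu|}=\frac{P+K_{\nu_1}}{1+|\nu_1|}+\frac{h+o(1)}{\sqrt{n'}} .
\]
The first term on the right belongs to $\mathcal F$ and is within $O(n^{-1/2}\log n)$ of $P$. All these bounds are uniform on the event considered. The assumption on $\pi_n$ now shows that the conditional rejection probability tends to $\pi$ uniformly on that event. \qed

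\section{Proofs for the results on heterogeneous effects}

\subsection{Proof of Theorem~\ref{thm:coupling}}

Drop the index $n$ from $t_n,k_n,\eta_n$. All error terms below are uniform in $\bw$. Generate $X$ from the pool of Lemma~\ref{lem:pool}. For each unit choose $j(i)$ as in Lemma~\ref{lem:net}. Let $\xi_1,\ldots,\xi_n$ be iid uniform signs, independent of everything else, and put
\[
\Xi_m=\sum_{i\le m}\xi_i\,\delta_{\omega^*_{j(i)}},\qquad\Xi=\Xi_n,\qquad\nu^\circ=\nu-\Xi/\Gamma .
\]
We identify $\nu$ and $\nu^\circ$ with their $k$ weights on the listed types, apart from the common term $tG_0/2$. The plan is to show that $X$ is approximately iid given $(\Gamma,\nu^\circ)$. In Steps 1 and 2, condition on $\Gamma=\gamma\in[n/2,2n]$. This range has probability tending to one.

\paragraph{Step 1: a change of variables.}
Consider a second experiment in which $\nu^\circ$ has the law \eqref{eq:scheme} and is independent of the signs, and $\nu=\nu^\circ+\Xi/\gamma$. The pool is generated from $\nu$ as before, and arbitrarily if a weight is negative.

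Shifting $U_j+U_j'$ by $x$ moves its law by at most $|x|$ in total variation distance. Let $N_j$ be the number of units with $j(i)=j$. The distance between the laws of $(\nu,\xi)$ in the two experiments is at most
\[
\frac{4k}{\gamma t}\sum_j\E|\Xi\{\omega_j^*\}|\le\frac{4k}{\gamma t}\sum_j\sqrt{N_j}\le\frac{8k^{3/2}}{t\sqrt n},
\]
which tends to zero by \eqref{eq:tuning}. The same bound holds for the laws of $(\nu^\circ,X)$.

\paragraph{Step 2: the pool is approximately Poisson.}
Work in the second experiment, and put $q=n^{5/8}$. All $k$ weights of $\gamma\nu^\circ$ are at least $q+1$, except with probability $O\{k^2q/(nt)\}=O(n^{-1/16})$. Condition on such a value of $\nu^\circ$.

Let $E_m$ be the event that $|\Xi_l\{\omega_j^*\}|\le q$ for all $l\le m$ and all $j$. Kolmogorov's maximal inequality gives $\Pr(E_n^c)\le\sum_jN_j/q^2=n^{-1/4}$. Put $b=\gamma t/2$ and $\Lambda_m=\gamma K_{\nu^\circ}+K_{\Xi_m}$. On $E_m$ we have $\Lambda_m\ge bQ_0+\sum_{j\ge1}Q_j$. Define
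\[
H_m=\Bigl(\prod_{i\le m}K_{\omega_i}\Bigr)\Poi\Bigl(\sum_{i>m}K_{\omega_i}\Bigr)\,\E[\Poi(\Lambda_m);E_m].
\]
Then $H_0=\Poi(nK_{G_\bw}+\gamma K_{\nu^\circ})$, and $H_n$ is within $\Pr(E_n^c)$ in norm of the law of the pool.

Fix $m\ge1$, and put $z=K_{\omega_m}-1$ and $y=Q_{j(m)}-1$. On $E_{m-1}$, averaging over $\xi_m$ gives
\[
K_{\omega_m}\E_{\xi_m}[\Poi(\Lambda_m)]-\Poi(K_{\omega_m}+\Lambda_{m-1})=\Poi(\Lambda_{m-1}-Q_{j(m)})\,F(1),
\]
where
\[
F(u)=\tfrac12(1+uz)(1+e^{2uy})-e^{u(y+z)} .
\]
Since $\Lambda_{m-1}-Q_{j(m)}\ge bQ_0$ on $E_{m-1}$,
\[
\|H_m-H_{m-1}\|\le\|\Poi(bQ_0)F(1)\|+\Pr(E_{m-1}\setminus E_m).
\]
Direct differentiation gives $F(0)=F'(0)=0$, $F''(0)=(y-z)(y+z)$, and
\[
F'''(u)=6zy^2e^{2uy}+4(1+uz)y^3e^{2uy}-(y+z)^3e^{u(y+z)} .
\]
For $u\in[0,1]$, the elements $1+uz$, $e^{2uy}$, and $e^{u(y+z)}$ are probability laws. Write $\Poi(bQ_0)$ as $\Poi(bQ_0/2)^2$ for the quadratic term and as $\Poi(bQ_0/3)^3$ for the cubic terms. Pair each factor $y$, $z$, or $y\pm z$ with one Poisson factor. Taylor's formula and Lemmas~\ref{lem:smooth}(a) and \ref{lem:net} then give
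\[
\|\Poi(bQ_0)F(1)\|\le\frac{2\sqrt{6\kappa}\,\eta}b+3\left(\frac{18\kappa}b\right)^{3/2}.
\]
Sum over $m$ and use $b\ge nt/4$. By \eqref{eq:tuning},
\[
\|H_n-H_0\|=O\bigl(\eta/t+t^{-3/2}n^{-1/2}+n^{-1/4}\bigr)\to0 .
\]

Under $H_0$, the size of the pool is Poisson with mean between $n+nt/4$ and $3n$. It is at least $n$ except with probability $O\{1/(nt^2)\}$. Given any such size, the $n$ selected points are iid with law $K_{G^\circ}$, where
\[
G^\circ=\frac{nG_\bw+\Gamma\nu^\circ}{n+\Gamma\nu^\circ(\Omega)} .
\]

\paragraph{Step 3: the coupling.}
Return to the original experiment and remove the conditioning. By Steps 1 and 2, the law of $(\Gamma,\nu^\circ,X)$ is within $o(1)$ of the following ideal law: $\Gamma$ has its gamma law, $\nu^\circ$ is independent of $\Gamma$ with the law \eqref{eq:scheme}, and the sample is conditionally iid with law $K_{G^\circ}$.

By maximal coupling, on an extended probability space there is a triple with the ideal law that equals $(\Gamma,\nu^\circ,X)$ with probability $1-o(1)$. Let $\widetilde G$ and $\widetilde X$ be its type law and its sample. They satisfy (b). With probability $1-o(1)$ we have $X=\widetilde X$, $\widetilde G=G^\circ$, and $\Gamma\le2n$, and hence $\dtv(\widetilde G,G_\bw)\le2t$.

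\paragraph{Step 4: the target.}
Put $\bar f=f-G_\bw f$. Substituting $\Gamma\nu^\circ=\Gamma\nu-\Xi$ gives
\[
\Psi_\nu(G^\circ f)-G_\bw f=\frac{\{\Gamma-n+\Xi(\Omega)\}\,\nu\bar f-(1+|\nu|)\,\Xi\bar f}{n+\Gamma|\nu|-\Xi(\Omega)} .
\]
The variables $\Gamma-n$, $\Xi(\Omega)$, and $\Xi\bar f$ are $O_p(\sqrt n)$, while $|\nu|$ and $\nu\bar f$ are $O(t)$. Therefore
\[
\sqrt n\{\Psi_\nu(G^\circ f)-G_\bw f\}=-\frac{\Xi\bar f}{\sqrt n}+o_p(1)=-\frac1{\sqrt n}\sum_i\xi_i\bar f(\omega_i)+o_p(1).
\]
The last equality uses $d(\omega_i,\omega^*_{j(i)})\le\eta$ and uniform continuity of $f$.

The final sum has independent, uniformly bounded terms. After normalization its variance is $\sigma_\bw^2$. By the central limit theorem along subsequences on which $\sigma_\bw$ converges, its Wasserstein distance from $N(0,\sigma_\bw^2)$ tends to zero uniformly in $\bw$. It therefore equals $\sigma_\bw Z+o_p(1)$ for a standard normal $Z$ constructed from the signs and an auxiliary uniform variable. This $Z$ is independent of $(\nu,X)$. Finally, choose $c_n\to0$ slowly enough to dominate all the errors above. \qed

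\subsection{Proof of Corollary~\ref{cor:intervals}}

Use the same auxiliary randomization for $I_n(X)$ and $I_n(\widetilde X)$. On the event in Theorem~\ref{thm:coupling}, $\widetilde Gf\in I_n(\widetilde X)$ implies $G_\bw f+\sigma_\bw Z/\sqrt n\in J_n$. Hence
\[
\Pr\bigl(G_\bw f+\sigma_\bw Z/\sqrt n\notin J_n\bigr)\le\alpha_n(\bw)+c_n .
\]
If $G_\bw f\notin J_n$, the interval $J_n$ is empty or lies on one side of $G_\bw f$. The variable $Z$ is symmetric and independent of $J_n$. The shifted point therefore also lies outside $J_n$ with conditional probability at least $1/2$. This proves the bound.

For sharpness, let treatment be binary and let $(Y(0),Y(1))$ be $(0,1)$ or $(1,0)$. Let $f=\pm1$ be the effect, which each observation reveals, and let $\widehat\theta_n$ be its sample mean. Fix $\alpha\in(0,1/2)$, and choose $d_n\to0$ with $d_n/(c_n+\sqrt{t_n})\to\infty$. Let $I_n$ be $[\widehat\theta_n+d_n/\sqrt n,\infty)$ with probability $2\alpha$, and $\mathbb R$ otherwise.

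For balanced $\bw$, the central limit theorem gives $\alpha_n(\bw)\to\alpha$. Given $\nu$, the variable $\Psi_\nu\{\widehat\theta_n(X)\}$ has mean $G_\bw f$ and variance $O(t_n/n)$. Thus $J_n$ misses $G_\bw f$ with probability tending to $2\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:filter}}

First take deterministic type vectors with $G_\bw\to G$ weakly. Then $\sigma_\bw\to\sigma$, and $\widetilde G\to G$ weakly in probability. Conditioning on $\widetilde G$ gives $\sqrt n\{\widehat\theta_n(\widetilde X)-\widetilde Gf\}\dto L$. By Theorem~\ref{thm:coupling},
\[
\sqrt n(\widetilde\theta_n-G_\bw f)-\sigma_\bw Z=(1+|\nu|)\sqrt n\{\widehat\theta_n(\widetilde X)-\widetilde Gf\}+o_p(1)\dto L .
\]
The two terms on the left are independent. If $\varphi$ is the characteristic function of $L$, it follows that
\[
\E\bigl[e^{iu\sqrt n(\widetilde\theta_n-G_\bw f)}\mid\bw\bigr]\to\varphi(u)e^{\sigma^2u^2/2}=:\varphi_0(u).
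\]
By L\'evy's continuity theorem, $\varphi_0$ is the characteristic function of a law $L_0$, and $L=L_0*N(0,\sigma^2)$.

This convergence holds along every such sequence. It therefore holds in probability whenever $G_\bw\to G$ in probability. Since $B_n$ is a function of $\bw$,
\[
\E e^{iu\sqrt n(\widetilde\theta_n-Gf)}=\varphi_0(u)\,\E e^{iuB_n}+o(1),
\]
which proves the last assertion. \qed

\begin{thebibliography}{99}

\bibitem[Abadie et al.(2020)]{AAIW20}
Abadie, A., Athey, S., Imbens, G. W., and Wooldridge, J. M. (2020). Sampling-based versus design-based uncertainty in regression analysis. \emph{Econometrica} 88, 265--296.

\bibitem[Abadie et al.(2023)]{AAIW23}
Abadie, A., Athey, S., Imbens, G. W., and Wooldridge, J. M. (2023). When should you adjust standard errors for clustering? \emph{Quarterly Journal of Economics} 138, 1--35.

\bibitem[Balle et al.(2019)]{Balle}
Balle, B., Bell, J., Gasc\'on, A., and Nissim, K. (2019). The privacy blanket of the shuffle model. In \emph{Advances in Cryptology, CRYPTO 2019}.

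\bibitem[Bickel and Klaassen(1986)]{BK}
Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Advances in Applied Mathematics} 7, 55--69.

\bibitem[Chetverikov et al.(2023)]{CHLS}
Chetverikov, D., Hahn, J., Liao, Z., and Santos, A. (2023). Standard errors when a regressor is randomly assigned. arXiv:2303.10306.

\bibitem[Diaconis and Freedman(1980)]{DF}
Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8, 745--764.

\bibitem[Ding et al.(2017)]{DLM}
Ding, P., Li, X., and Miratrix, L. W. (2017). Bridging finite and super population causal inference. \emph{Journal of Causal Inference} 5. arXiv:1702.08615.

\bibitem[Fan(1972)]{Fan}
Fan, K. (1972). A minimax inequality and applications. In \emph{Inequalities III}, 103--113. Academic Press.

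\bibitem[Fang et al.(2023)]{FSST}
Fang, Z., Santos, A., Shaikh, A. M., and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica} 91, 299--327.

\bibitem[Han and Niles-Weed(2024)]{HNW}
Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

\bibitem[Hounyo and Hwang(2026)]{HH}
Hounyo, U. and Hwang, J. (2026). Bootstrap inference with a randomly assigned regressor: Covariance filtering and the limits of marginal resampling. arXiv:2610.04217.

\bibitem[Kitamura and Stoye(2018)]{KS}
Kitamura, Y. and Stoye, J. (2018). Nonparametric analysis of random utility models. \emph{Econometrica} 86, 1883--1909.

\bibitem[Knaster et al.(1929)]{KKM}
Knaster, B., Kuratowski, C., and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fundamenta Mathematicae} 14, 132--137.

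\bibitem[Lami(2024)]{Lami}
Lami, L. (2024). A solution of the generalised quantum Stein's lemma. arXiv:2408.06410.

\bibitem[Le Cam(1960)]{LeCam}
Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics} 10, 1181--1197.

\bibitem[Lehmann and Stein(1949)]{LS}
Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 28--45.

\bibitem[Leung(2022)]{Leung}
Leung, M. P. (2022). Dependence-robust inference using resampled statistics. \emph{Journal of Applied Econometrics} 37, 270--285.

\bibitem[Liang and Han(2025)]{LH}
Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

\bibitem[Roos(2010)]{Roos}
Roos, B. (2010). Closeness of convolutions of probability measures. \emph{Bernoulli} 16, 23--50.

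\bibitem[Song(2016)]{Song}
Song, K. (2016). Ordering-free inference from locally dependent data. arXiv:1604.00447.

\end{thebibliography}

\end{document}
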